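# How Much May the Parameters Vary? Strong Convergence of an Implicit Iteration Scheme with Perturbed Mapping for Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the implicit scheme of Ceng, Schaible and Yao for an equilibrium problem and finitely many nonexpansive mappings when these data are linear. The weights $\alpha_n$ and resolvent parameters $r_n$ stay in compact subintervals of $(0,1)$ and $(0,\infty)$, and the perturbation has summable coefficients. With constant parameters the scheme converges strongly. We determine how far the parameters may deviate from constants. Let $n\varepsilon_n^2$ be nondecreasing. In an infinite-dimensional Hilbert space, deviations bounded by $\varepsilon_n$ preserve strong convergence for all linear problems if and only if $\sum(n\varepsilon_n)^{-2}=\infty$. Thus deviations of order $\sqrt{(\log n)/n}$ are harmless, whereas the monotone weights $\alpha_n=\alpha+(\log n)/\sqrt n$ are not. If at most one of the operators fails to be self-adjoint, the parameters may vary freely within their intervals.

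**Keywords** Implicit iteration scheme · Equilibrium problem · Linear nonexpansive mappings · Strong convergence · Variable parameters · Entropy estimate

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A bifunction $\Phi$ on $C\times C$ defines the equilibrium problem of finding $x\in C$ with $\Phi(x,y)\ge0$ for every $y\in C$. Its solution set is $EP(\Phi)$. Under the usual assumptions (A1)–(A4) of [1], for $r>0$ and $x\in H$ there is exactly one point $u=S_rx$ of $C$ such that
$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.$$
The mapping $S_r$ is firmly nonexpansive, with fixed point set $EP(\Phi)$ [2].

Let $T_1,\dots,T_N:H\to H$ be nonexpansive, extend the indices periodically, and put $Z=EP(\Phi)\cap\bigcap_i\operatorname{Fix}T_i$. Building on the implicit processes of Xu and Ori [3] and Zeng and Yao [4], Ceng, Schaible and Yao [1] considered
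$$u_{n-1}=S_{r_n}x_{n-1},\qquad x_n=\alpha_nu_{n-1}+(1-\alpha_n)\big[T_nx_n-\lambda_n\mu F(T_nx_n)\big].\tag{1}$$
We always assume the following.

- **(B1)** $0<\inf\alpha_n\le\sup\alpha_n<1$ and $0<\inf r_n\le\sup r_n<\infty$.
- **(B2)** $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, $\lambda_n\in[0,1)$ and $\sum\lambda_n<\infty$.

Under (B2), $I-\lambda_n\mu F$ is nonexpansive [1, Proposition 1.1], so (1) determines $x_n$ uniquely.

**Theorem 1.1** [1, Theorems 2.1 and 2.2] *If $Z\ne\emptyset$ and $\|x_n-x_{n-1}\|\to0$, then $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $Z$. The convergence is strong if some $T_i$ is semicompact.*

The upper bound on $r_n$ is not needed there. A feature stressed in [1] is that nothing is required of the variation of the parameters, whereas the viscosity method of Takahashi and Takahashi [5] requires $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|r_{n+1}-r_n|<\infty$. We ask what this freedom costs in the classical situation where strong convergence needs no compactness.

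Call the problem *linear* if the $T_i$ are linear, $C$ is a closed subspace, and
$$\Phi(x,y)=\langle Ax,y-x\rangle$$
for a bounded monotone linear operator $A:C\to C$. Then $S_r=(I+rA)^{-1}P_C$, and $Z$ is a closed subspace. The mapping $F$ need not be linear.

For a linear problem with constant parameters and $\lambda_n\equiv0$, one cycle of (1) is a linear averaged operator. Its iterates converge strongly by the theorem of Baillon, Bruck and Reich [6]. Summable deviations from constant parameters are covered by stability under summable errors [7]. For a single operator, Bartz, Bauschke and Gao recently obtained much more.

**Theorem 1.2** [8] *Let $T$ be linear and nonexpansive, $t_n\in[0,1]$ and $\sum t_n(1-t_n)=\infty$. Then $x_{n+1}=(1-t_n)x_n+t_nTx_n$ converges strongly to $P_{\operatorname{Fix}T}x_0$.*

The steps in Theorem 1.2 commute, while those of (1) do not. For noncommuting orthogonal projections, strong convergence holds in cyclic and quasi-periodic orders [9, 10], and can fail in unrestricted orders [11]. The counterexamples of Genel and Lindenstrauss [12] and Hundal [13] are nonlinear. These results leave the following question open.

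> For linear problems in the fixed cyclic order of (1), how much may $\alpha_n$ and $r_n$ vary before strong convergence is lost?

Theorem 2.3 gives the answer for tolerances $\varepsilon_n$ with $n\varepsilon_n^2$ nondecreasing: in infinite dimensions, the exact condition is $\sum(n\varepsilon_n)^{-2}=\infty$. So the deviations need not even be square-summable. On the other hand, strong convergence can fail for $N=1$, constant $r_n$ and monotone $\alpha_n$, so the variation conditions of [5] do not restore it. The same test, applied to $|\alpha_{n+1}-\alpha_n|$, is exact for the linear Xu–Ori process with $N\ge2$ and weights satisfying (B1).

The positive result comes from following the operator $\log(I+\Gamma)$, where $\Gamma$ is the covariance of a long piece of the orbit. The key estimate, Lemma 1.3, is a Hilbert–Schmidt relative of the entropy-rate bounds of quantum information theory [14, 15]. For the counterexample we prescribe operators along a curve with translation-invariant inner products. Bauschke and Tung [16] use such curves to build nonlinear mappings. Here the operators must be linear, and we obtain them from divided differences.

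From now on the problem is linear. The letter $M$ denotes constants that may change from line to line, and $z\otimes z$ is the operator $x\mapsto\langle x,z\rangle z$. Put
$$B_0=I-S_1,\qquad B_i=I-T_i\quad(1\le i\le N),$$
$$K_i=\tfrac12(B_i-B_i^*),\qquad D=\tfrac12\sum_{i=0}^N(B_i+B_i^*),\qquad |x|=\langle Dx,x\rangle^{1/2}.$$
Since $I-B_i$ and its adjoint are nonexpansive,
$$\max\{\|B_ix\|^2,\|B_i^*x\|^2\}\le2\langle B_ix,x\rangle\le2|x|^2.\tag{2}$$
Hence $\ker D=Z$ and $\|K_ix\|\le\sqrt2\,|x|$. Also $|\cdot|$ is a seminorm with $|x|\le M\|x\|$.

Let $c_n=(1-\alpha_n)/\alpha_n$ and $R_n=(I+c_n(I-T_n))^{-1}$. When $\lambda_n=0$, (1) reads $x_n=R_nS_{r_n}x_{n-1}$. To the cycle with index $k\ge0$ we attach the operator and the vector
$$Q_k=R_{kN+N}S_{r_{kN+N}}\cdots R_{kN+1}S_{r_{kN+1}},$$
$$v_k=(v_{k,0},\dots,v_{k,N})=\Big(\sum_{i=1}^Nr_{kN+i},\ c_{kN+1},\dots,c_{kN+N}\Big).$$

**Lemma 1.1** *For all $k$ and all $x,y\in H$, with $M$ depending only on $N$ and the bounds in (B1):*

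(i) *each intermediate point in the computation of $Q_kx$, including $Q_kx$, lies within $M|x|$ of $x$;*

(ii) *$Q_k=I-\sum_iv_{k,i}K_i+E_k$, where $|\langle E_kx,y\rangle|\le M|x||y|$;*

(iii) *$|x|^2\le M(\|x\|^2-\|Q_kx\|^2)$.*

*Proof* Each of the $2N$ factors of $Q_k$ is firmly nonexpansive and has the form $I-U$, where
$$U=aB+bUB=aB+bBU.\tag{3}$$
For $R_n$ take $(B,a,b)=(I-T_n,c_n,-c_n)$. For $S_r$ take $(B,a,b)=(B_0,r,1-r)$, checking (3) separately on $C$ and $C^\perp$. By (B1), the numbers $a$, $1/a$ and $|b|$ are bounded. Since $\|U\|\le1$, (2) and (3) give $\|Uz\|\le M|z|$.

Write $z_0=x$ and $z_l=z_{l-1}-U_lz_{l-1}$ for $1\le l\le2N$. Then $\|z_l-z_{l-1}\|\le M(|x|+\|z_{l-1}-x\|)$, and (i) follows by induction.

By (3),
$$U_lz_{l-1}=a_lB_{(l)}x+B_{(l)}\big[a_l(z_{l-1}-x)+b_lU_lz_{l-1}\big].$$
The bracket has norm at most $M|x|$. By (2), the inner product of the last term with $y$ is therefore at most $M|x||y|$ in absolute value. Also $|\langle(B_i-K_i)x,y\rangle|\le|x||y|$ by the Cauchy–Schwarz inequality. Summing over $l$ proves (ii).

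For one factor put $d=\|z\|^2-\|z-Uz\|^2$. Firm nonexpansiveness gives $d\ge\langle Uz,z\rangle\ge\|Uz\|^2$. Hence
$$a\langle Bz,z\rangle=\langle Uz,z\rangle-b\langle Uz,B^*z\rangle\le d+|b|\sqrt{2d\,\langle Bz,z\rangle},$$
so $\langle Bz,z\rangle\le Md$. Now let $d^*=\|x\|^2-\|Q_kx\|^2$, the sum of the $2N$ numbers $d$. Then $\|z_l-x\|\le2N\sqrt{d^*}$ and $\langle B_{(l)}z_{l-1},z_{l-1}\rangle\le Md^*$. Every $B_i$ occurs in the cycle, so the triangle inequality for the seminorms $\langle B_i\cdot,\cdot\rangle^{1/2}$ proves (iii). □

An *exact orbit* is a sequence $\{w_k\}_{k\ge m}$ with $w_{k+1}=Q_kw_k$. Its norms are nonincreasing, and Lemma 1.1 gives
$$\sum_{k\ge m}|w_k|^2\le M\|w_m\|^2,\qquad\|w_{k+1}-w_k\|\le M|w_k|.\tag{4}$$
By Lemma 1.1(ii), each $Q_k$ fixes $Z$ pointwise and leaves $Z^\perp$ invariant.

**Lemma 1.2** *Let $\{x_n\}$ satisfy (1), and let $\{w_k\}_{k\ge m}$ be the exact orbit with $w_m=x_{mN}$. Then, with $M$ independent of $m$ and $x_0$,*
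$$\sup_{k\ge m}\|x_{kN}-w_k\|\le M(1+\|x_{mN}\|)\sum_{n>mN}\lambda_n.\tag{5}$$
*The sequences $\{x_n\}$ and $\{u_n\}$ converge weakly to a common point of $Z$. They converge strongly if every exact orbit does.*

*Proof* From (1) we get $\|x_n\|\le\|x_{n-1}\|+c_n\lambda_n\mu\|F(0)\|$. Thus $\|x_n\|\le\|x_{mN}\|+M$ for $n\ge mN$. Moreover,
$$x_n=R_n\big(S_{r_n}x_{n-1}-c_n\lambda_n\mu F(T_nx_n)\big).$$
Summing the errors gives (5), together with the same bound at all intermediate points of the cycles.

By (4), $Dw_k\to0$, so the weak cluster points of $\{w_k\}$ lie in $Z$. Since $P_Zw_k$ is constant, $w_k\rightharpoonup P_Zw_m$. By Lemma 1.1(i), the intermediate points have the same limit, weakly or strongly as the case may be. Finally, the right side of (5) tends to zero as $m\to\infty$. Hence the limits $P_Zx_{mN}$ form a Cauchy sequence, and both kinds of convergence pass to $\{x_n\}$ and $\{u_n\}$. □

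The bound in the next lemma does not involve the norm of $L$. This is what makes the final criterion sharp.

**Lemma 1.3** *Let $z_1,\dots,z_q\in H$, $\Gamma=\sum_kz_k\otimes z_k$ and $L=\log(I+\Gamma)$. If $K$ is bounded and $K^*=-K$, then for all real $\theta,\theta_1,\dots,\theta_q$,*
$$\Big|\sum_k\theta_k\langle Kz_k,Lz_k\rangle\Big|\le\Big(\sum_k\|Kz_k\|^2\Big)^{1/2}\Big(\sum_k(\theta_k-\theta)^2\|z_k\|^2\Big)^{1/2}.$$

*Proof* Choose an orthonormal basis $\{f_a\}$ of $\operatorname{span}\{z_k\}$ with $\Gamma f_a=p_af_a$ and $p_a>0$. Write $z_k=\sum_a\sqrt{p_a}\,\xi_{ka}f_a$. The vectors $(\xi_{ka})_k$ are orthonormal in $\mathbb R^q$. Put
$$K_{ab}=\langle Kf_b,f_a\rangle,\qquad\Theta_{ab}=\sum_k(\theta_k-\theta)\xi_{ka}\xi_{kb},\qquad l_a=\log(1+p_a).$$
The matrix $(K_{ab})$ is antisymmetric and $(\Theta_{ab})$ is symmetric. The subtraction of $\theta$ affects only diagonal entries, where $K_{aa}=0$. Therefore
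$$\sum_k\theta_k\langle Kz_k,Lz_k\rangle=\frac12\sum_{a,b}\sqrt{p_ap_b}\,(l_a-l_b)K_{ab}\Theta_{ab}.$$
The inequality between the geometric and logarithmic means gives
$$\sqrt{p_ap_b}\,|l_a-l_b|\le\sqrt{p_ap_b}\,|\log p_a-\log p_b|\le|p_a-p_b|\le p_a+p_b.$$
So the sum is at most $\sum_{a,b}p_b|K_{ab}||\Theta_{ab}|$ in absolute value. By Bessel's inequality,
$$\sum_{a,b}p_bK_{ab}^2\le\sum_bp_b\|Kf_b\|^2=\sum_k\|Kz_k\|^2,$$
$$\sum_{a,b}p_b\Theta_{ab}^2\le\sum_{b,k}p_b(\theta_k-\theta)^2\xi_{kb}^2=\sum_k(\theta_k-\theta)^2\|z_k\|^2.$$
The Cauchy–Schwarz inequality finishes the proof. □

**Definition 1.1** A positive function $\varphi$ is *regular* if, on some half-line $[\tau_0,\infty)$, the function $f=-\log\varphi$ is of class $C^3$, its first three derivatives are bounded, and $\inf f'>0$.

For example, $e^{-\gamma\tau}\tau^p$ is regular for $\gamma>0$ and $p\in\mathbb R$.

**Lemma 1.4** *Let $\varphi$ be regular and put $g_k=1/(k\varphi(\log k))$. There are a separable Hilbert space $H_0$, a linear subspace $\mathcal E\subset H_0$, skew-symmetric linear maps $X,Y:\mathcal E\to H_0$, and unit vectors $y_k\in\mathcal E$ with $y_k\rightharpoonup0$, such that for large $k$,*
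$$\|Xy_k\|+\|Yy_k\|\le Mg_k,\qquad\|y_{k+1}-y_k\|\le M/k,\tag{6}$$
$$\|y_{k+1}-y_k+(X+\varphi(\log k)Y)y_k\|\le Mk^{-3/2}.\tag{7}$$

*Proof* Replace $f'$ by $\chi f'+1-\chi$, where $\chi$ is a smooth cutoff equal to $1$ near $+\infty$ and to $0$ on $(-\infty,\tau_0+1]$. We may thus assume that the conditions of Definition 1.1 hold on $\mathbb R$. Let $\Lambda=2+\sup f'$.

Take $H_0=W^{2,2}(\mathbb R)$, with
$$\langle u,w\rangle=\frac1{4\Lambda^3}\int_{\mathbb R}\big(u''w''+2\Lambda^2u'w'+\Lambda^4uw\big).$$
Let $h(t)=(1+\Lambda|t|)e^{-\Lambda|t|}$ and $e_\sigma=h(\cdot-\sigma)$. The Fourier transform of $h$ is $4\Lambda^3/(\omega^2+\Lambda^2)^2$, so $\langle u,e_\sigma\rangle=u(\sigma)$. Hence the $e_\sigma$ are linearly independent unit vectors, and $e_\sigma\rightharpoonup0$ as $\sigma\to\infty$.

Since $h\in W^{3,2}(\mathbb R)$, the curve $\sigma\mapsto e_\sigma$ is continuously differentiable, with derivative $\dot e_\sigma=-h'(\cdot-\sigma)$. Its derivative has constant norm, and
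$$\|\dot e_\sigma-\dot e_\tau\|^2=2\big(h''(\sigma-\tau)-h''(0)\big)\le M|\sigma-\tau|.\tag{8}$$

Define
$$q(\sigma,\tau)=\frac{e^{-\sigma}-e^{-\tau}}{\varphi(\sigma)-\varphi(\tau)}=\frac{\int_0^1e^{-\sigma-t(\tau-\sigma)}\,dt}{\int_0^1(f'\varphi)(\sigma+t(\tau-\sigma))\,dt},\qquad p(\sigma,\tau)=e^{-\sigma}-\varphi(\sigma)q(\sigma,\tau),$$
using the second expression for $q$ on the diagonal. Both $q$ and $p$ are symmetric.

Each of the two integrals dominates, up to a constant, its first two $\tau$-derivatives. Consequently, for $j=0,1,2$,
$$|\partial_\tau^jq|\le M\frac{e^{-\sigma}}{\varphi(\sigma)}e^{(\Lambda-1)|\tau-\sigma|},\qquad|\partial_\tau^jp|\le Me^{-\sigma}e^{(\Lambda-1)|\tau-\sigma|}.$$
The functions $h',h'',h'''$ are bounded by $M(1+|t|)e^{-\Lambda|t|}$. Thus the pointwise products
$$Xe_\sigma=-p(\sigma,\cdot)\,\dot e_\sigma,\qquad Ye_\sigma=-q(\sigma,\cdot)\,\dot e_\sigma$$
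belong to $H_0$, and have norm at most $Me^{-\sigma}/\varphi(\sigma)$ for $\sigma\ge0$.

Extend $X$ and $Y$ linearly to $\mathcal E=\operatorname{span}\{e_\sigma\}$. The expression
$$\langle Ye_\sigma,e_\tau\rangle=q(\sigma,\tau)h'(\tau-\sigma)$$
is antisymmetric in $(\sigma,\tau)$, because $h'$ is odd. So $Y$ is skew-symmetric, and likewise $X$. By the definition of $p$,
$$(X+\varphi(\sigma)Y)e_\sigma=-e^{-\sigma}\dot e_\sigma.$$
Put $y_k=e_{\log k}$. Then (6) holds, and (8) gives $y_{k+1}-y_k=k^{-1}\dot e_{\log k}+O(k^{-3/2})$, which is (7). □

## 2 Convergence Theorems

We first show that what matters is how each cycle divides its total step among the operators that are not self-adjoint. Let $J\subset\{0,\dots,N\}$ be a nonempty set containing every $i$ with $K_i\ne0$. Note that $K_0=0$ exactly when $A$ is self-adjoint. Define
$$\nu_k=\sum_{i\in J}v_{k,i},\qquad\pi_k=\Big(\frac{v_{k,i}}{\nu_k}\Big)_{i\in J},\qquad V(s)=\min_{\pi\in\mathbb R^J}\sum_{s\le k<s^5}\|\pi_k-\pi\|^2.$$
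By (B1), $\nu_k$ is bounded above and bounded away from zero.

**Theorem 2.1** *Let the problem be linear and let (B1), (B2) hold. Suppose that there are integers $s_j\ge2$ with $s_{j+1}\ge s_j^5$ and*
$$\sum_j\frac{(\log s_j)^2}{1+V(s_j)}=\infty.\tag{9}$$
*Then, for every $x_0$, the sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to the same point of $Z$. If $\lambda_n\equiv0$, this point is $P_Zx_0$.*

*Proof* By Lemma 1.2, it suffices to show that every exact orbit with $w_m\in Z^\perp$ tends to zero. The range of $D$ is dense in $Z^\perp$, and the $Q_k$ are linear and nonexpansive. So we may assume that $w_m=Dz$ and $\|w_m\|\le1$.

Suppose that $\|w_k\|\downarrow\rho>0$. From here on, constants may depend on the orbit.

We have $|\langle w_m,y\rangle|\le|z||y|$. Lemma 1.1(ii) and the skewness of the $K_i$ give $|\langle w_{k+1}-w_k,y\rangle|\le M|y|$. Hence
$$|\langle w_s,y\rangle|\le Ms|y|,\qquad s>m,\ y\in H.\tag{10}$$

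Let $s$ be large, and put
$$\delta=\delta(s)=\sum_{s\le k<s^5}|w_k|^2,\qquad\ell=\lfloor s^{5/2}\rfloor.$$
By (4), $\delta(s)\to0$. The interval $[s,s^5)$ contains at least $\ell/2$ disjoint blocks of $\ell$ consecutive integers. On one of them, say $[t-\ell,t)$, the sum of the $|w_k|^2$ is at most $2\delta/\ell$. By (4) and the Cauchy–Schwarz inequality,
$$\|w_k-w_t\|\le M\sqrt\delta,\qquad t-\ell\le k<t.\tag{11}$$
Define
$$\Gamma=\sum_{s\le k<t}\nu_k\,w_k\otimes w_k,\qquad L=\log(I+\Gamma).$$
Then $\|L\|\le M\log s$. We estimate $\langle Lw_k,w_k\rangle$ at $k=s$, at $k=t$, and in between.

By (10), $\langle\Gamma w_s,w_s\rangle\le Ms^2$. Jensen's inequality for the spectral measure of $\Gamma$ gives
$$\langle Lw_s,w_s\rangle\le\|w_s\|^2\log\Big(1+\frac{Ms^2}{\|w_s\|^2}\Big)=(2\rho^2+o(1))\log s.\tag{12}$$

Let $\bar w$ be the mean of the $w_k$ over $[t-\ell,t)$, and let $\nu=\inf\nu_k$. Then $\Gamma\ge\nu\ell\,\bar w\otimes\bar w$. The logarithm is operator monotone [17, Chapter V], so (11) gives
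$$\langle Lw_t,w_t\rangle\ge\frac{\langle w_t,\bar w\rangle^2}{\|\bar w\|^2}\log\big(1+\nu\ell\|\bar w\|^2\big)=\big(\tfrac52\rho^2+o(1)\big)\log s.\tag{13}$$

Now put $\Delta_k=w_{k+1}-w_k$. With all sums over $s\le k<t$, Lemma 1.1(ii) yields
$$
\begin{aligned}
\langle Lw_t,w_t\rangle-\langle Lw_s,w_s\rangle
={}&\sum_k\langle L\Delta_k,\Delta_k\rangle+2\sum_k\langle E_kw_k,Lw_k\rangle\\
&-2\sum_{i\in J}\sum_k\pi_{k,i}\nu_k\langle K_iw_k,Lw_k\rangle.
\end{aligned}
$$
The first sum is at most $M\delta\log s$, by (4).

For the second, $L$ commutes with $\Gamma$, so $L\Gamma L\le\|L\|^2\Gamma$. Therefore
$$\sum_k\nu_k|Lw_k|^2=\operatorname{tr}(DL\Gamma L)\le\|L\|^2\operatorname{tr}(D\Gamma)\le M\delta(\log s)^2.$$
By Lemma 1.1(ii) and the Cauchy–Schwarz inequality, the second sum is also at most $M\delta\log s$.

For the third, apply Lemma 1.3 to each $i\in J$, with $z_k=\sqrt{\nu_k}\,w_k$, $\theta_k=\pi_{k,i}$ and $\theta=\pi_i$, where $\pi$ attains $V(s)$. Since $\|K_iw_k\|\le\sqrt2|w_k|$, this sum is at most $M\sqrt{\delta V(s)}$ in absolute value.

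Comparing with (12) and (13), we obtain
$$\big(\tfrac12\rho^2+o(1)\big)\log s\le M\delta(s)\log s+M\sqrt{\delta(s)V(s)}.$$
As $\delta(s)\to0$, it follows that for all large $s$,
$$\frac{(\log s)^2}{1+V(s)}\le M\delta(s).$$
The intervals $[s_j,s_j^5)$ are disjoint, so $\sum_j\delta(s_j)<\infty$ by (4). This contradicts (9). □

**Theorem 2.2** *Let $H$ be infinite-dimensional, let (B1) hold, and let $J$ be $\{0,\dots,N\}$ or $\{1,\dots,N\}$. Suppose that, for large $k$,*
$$(v_{k,i})_{i\in J}=v+\varphi(\log k)\,v'+d_k,$$
*where $v,v'\in\mathbb R^J$ are linearly independent, $\sum\|d_k\|^2<\infty$, and $\varphi$ is regular with*
$$\sum_k\frac1{k^2\varphi(\log k)^2}<\infty.\tag{14}$$
*Then there is a linear problem with $C=H$, and with $\Phi=0$ if $0\notin J$, that has the following property. For every $F,\mu,\{\lambda_n\}$ satisfying (B2), there is an $x_0$ for which $\{x_n\}$ converges weakly but not strongly.*

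*Proof* It suffices to work in the space $H_0$ of Lemma 1.4, regarded as a subspace of $H$. On its orthogonal complement we put $T_i=I$ and $A=0$.

Since $v$ and $v'$ are independent, there are linear combinations $G_i$, $i\in J$, of $X$ and $Y$ with
$$\sum_{i\in J}v_iG_i=X,\qquad\sum_{i\in J}v_i'G_i=Y.$$
Each $G_i$ is skew-symmetric. Hence the Cayley transform $y+G_iy\mapsto y-G_iy$, $y\in\mathcal E$, is a well-defined linear isometry. Extend it by continuity, and by zero on the orthogonal complement of its domain, to a linear contraction $W_i$ of $H_0$. Define
$$T_i=\tfrac12(I+W_i)\quad(1\le i\le N),\qquad A=\tfrac12(I-W_0).$$
If $0\notin J$, take $G_0=0$ and $A=0$ instead. The $T_i$ are nonexpansive, and $A$ is bounded and monotone.

For $y\in\mathcal E$ we have
$$B_i(y+\beta_iG_iy)=G_iy,\qquad\beta_0=2,\quad\beta_1=\dots=\beta_N=1.\tag{15}$$
For $i\ge1$ this is immediate. For $i=0$, use $B_0(z+Az)=Az$ with $z=y+G_0y$.

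By (15), (2) and $\langle G_iy,y\rangle=0$,
$$\langle B_iy,y\rangle=-\beta_i\langle G_iy,B_i^*y\rangle\le\beta_i\|G_iy\|\sqrt{2\langle B_iy,y\rangle}.$$
Together with (6), this gives $|y_k|\le Mg_k$. Moreover, $\langle x,B_iy-G_iy\rangle=-\beta_i\langle B_i^*x,G_iy\rangle$ and $|\langle x,(B_i-K_i)y\rangle|\le|x||y|$. Hence
$$|\langle x,K_iy_k-G_iy_k\rangle|\le M|x|\,g_k,\qquad x\in H.\tag{16}$$

Let $m$ be large, and consider the exact orbit with $w_m=y_m$. By Lemma 1.1(ii) and (16),
$$\langle w_{k+1}-w_k,y_k\rangle=\big\langle w_k,(X+\varphi(\log k)Y)y_k\big\rangle+O\big((|w_k|+\|d_k\|)g_k\big).$$
By (7),
$$\langle w_k,y_{k+1}-y_k\rangle=-\big\langle w_k,(X+\varphi(\log k)Y)y_k\big\rangle+O(k^{-3/2}).$$
By (4) and (6), $\langle w_{k+1}-w_k,y_{k+1}-y_k\rangle=O(|w_k|/k)$. Adding these three relations, and using $1/k\le Mg_k$, we get
$$|\langle w_{k+1},y_{k+1}\rangle-\langle w_k,y_k\rangle|\le M\big((|w_k|+\|d_k\|)g_k+k^{-3/2}\big),$$
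with $M$ independent of $m$. Sum over $k\ge m$, and use (4) and the Cauchy–Schwarz inequality:
$$\inf_{k\ge m}\langle w_k,y_k\rangle\ge1-M\Big(\sum_{k\ge m}g_k^2\Big)^{1/2}-Mm^{-1/2}.$$
By (14), the right side exceeds $3/4$ for large $m$.

Since $C=H$, the recursion (1) can be solved backwards. The point $x_n$ determines $u_{n-1}$ explicitly, and $x_{n-1}=(I+r_nA)u_{n-1}$. So there is an $x_0$ with $x_{mN}=y_m$. If $m$ is large enough, (5) gives $\|x_{kN}-w_k\|\le1/4$ for all $k\ge m$. Then $\langle x_{kN},y_k\rangle\ge1/2$, although $y_k\rightharpoonup0$. Thus $\{x_n\}$ does not converge strongly. It converges weakly by Lemma 1.2. □

The two theorems meet at the same threshold.

**Theorem 2.3** *Let $H$ be infinite-dimensional. Fix $N\ge1$, $\alpha\in(0,1)$, $r>0$, and $F,\mu,\{\lambda_n\}$ satisfying (B2). Let $\varepsilon_n>0$ be such that $n\varepsilon_n^2$ is nondecreasing. The following are equivalent.*

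(a) $\displaystyle\sum_{n}\frac1{n^2\varepsilon_n^2}=\infty$.

(b) *The scheme (1) converges strongly for every linear problem, every $x_0$, and all parameters satisfying (B1) and $|\alpha_n-\alpha|+|r_n-r|=O(\varepsilon_n)$.*

(c) *It converges strongly for every linear problem with $C=H$ and every $x_0$, whenever $r_n\equiv r$ and the weights $\alpha_n\in(0,1)$ decrease to $\alpha$ with $\alpha_n-\alpha\le\varepsilon_n$.*

*Proof* Write $\omega(n)=n\varepsilon_n^2$.

(a)$\Rightarrow$(b). Take $J=\{0,\dots,N\}$, and let $\pi$ be the value of $\pi_k$ for the constant parameters $\alpha,r$. Then
$$\|\pi_k-\pi\|^2\le M\,\frac{\omega((k+1)N)}k.\tag{17}$$
For $s_j=2^{5^j}$ and large $j$, this gives $1+V(s_j)\le M\omega(s_{j+2})\log s_j$. Therefore
$$\sum_{s_{j+2}\le n<s_{j+3}}\frac1{n\omega(n)}\le M\frac{\log s_j}{\omega(s_{j+2})}\le M\frac{(\log s_j)^2}{1+V(s_j)}.$$
So (a) implies (9), and Theorem 2.1 applies.

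(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Suppose that (a) fails. Put $\zeta(\tau)=1/\omega(\lfloor e^\tau\rfloor)$ for $\tau\ge0$. This function is nonincreasing and integrable. Define
$$\psi(\tau)=\int_0^\infty\frac{\zeta(t)\,dt}{\cosh((\tau-t)/2)},\qquad\varphi(\tau)=\theta\,\big(e^\tau\psi(\tau)\big)^{-1/2},$$
where $\theta>0$. Then $\psi$ is positive and integrable, $|\psi'|\le\psi/2$, and $|\psi''|+|\psi'''|\le M\psi$. So $\varphi$ is regular and decreasing. It satisfies (14), because the series there is a multiple of $\sum_k\psi(\log k)/k$.

Integrating only over $[\tau-1,\tau]$ shows that $\zeta(\tau)\le M\psi(\tau)$ for $\tau\ge1$. Hence, for small $\theta$, we have $\varphi(\log n)\le\varepsilon_n$ for all $n$, and $\alpha+\varphi(0)<1$.

Take $\alpha_n=\alpha+\varphi(\log n)$ and $r_n=r$. With $c=(1-\alpha)/\alpha$,
$$c_{kN+i}=c-\tilde\varphi(\log k)+O(1/k),\qquad\tilde\varphi(\tau)=\frac{\varphi(\tau+\log N)}{\alpha\big(\alpha+\varphi(\tau+\log N)\big)}.\tag{18}$$
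The function $\tilde\varphi$ is regular and comparable to $\varphi$ near $+\infty$. Theorem 2.2 applies with $v=(Nr,c,\dots,c)$ and $v'=(0,-1,\dots,-1)$, and contradicts (c). □

For smoothly decreasing weights, the test decides each individual sequence.

**Corollary 2.1** *Let $H$ be infinite-dimensional, let (B1), (B2) hold, and let $r_n\equiv r$. Suppose that $\alpha_n=\alpha+\varphi(\log n)$ for large $n$, where $\varphi$ is regular and $n\varphi(\log n)^2$ is eventually monotone. Then (1) converges strongly for every linear problem and every $x_0$ if and only if the series in (14) diverges.*

*In particular, for $\alpha_n=\alpha+n^{-\gamma}(\log n)^p$ with $\gamma>0$, this holds if and only if*
$$\gamma>\tfrac12,\qquad\text{or}\qquad\gamma=\tfrac12\ \text{ and }\ p\le\tfrac12.$$

*Proof* If the series converges, use (18) and Theorem 2.2. If it diverges, use Theorem 2.3. Take $\varepsilon_n=\varphi(\log n)$ for large $n$ when $n\varphi(\log n)^2$ is eventually nondecreasing, and $\varepsilon_n=n^{-1/2}$ otherwise. □

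**Corollary 2.2** *Let the problem be linear, and suppose that at most one of $A,T_1,\dots,T_N$ is not self-adjoint. Then (1) converges strongly for every $x_0$ and all parameters satisfying (B1), (B2). This applies in particular to*
$$x_n=\alpha_nP_Cx_{n-1}+(1-\alpha_n)\big[Tx_n-\lambda_n\mu F(Tx_n)\big],$$
*for any closed subspace $C$ and any linear nonexpansive $T$.*

*Proof* Take for $J$ a single index. Then $\pi_k\equiv1$ and $V\equiv0$, so Theorem 2.1 applies. □

Theorem 2.3 with $N=1$ shows that "at most one" cannot be replaced by "at most two". Our last corollary concerns the processes of [3, 4]. Here the weights need not converge.

**Corollary 2.3** *Let $H$ be infinite-dimensional, $N\ge2$, $C=H$ and $\Phi=0$. Fix $F,\mu,\{\lambda_n\}$ satisfying (B2), and let $\varepsilon_n>0$ with $n\varepsilon_n^2$ nondecreasing. Then (1) converges strongly for all linear nonexpansive $T_i$, all $x_0$, and all weights satisfying (B1) and*
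$$|\alpha_{n+1}-\alpha_n|\le\varepsilon_n$$
*if and only if $\sum(n\varepsilon_n)^{-2}=\infty$.*

*Proof* Take $J=\{1,\dots,N\}$. The bound on the increments gives (17) with $\pi=(1/N,\dots,1/N)$. Sufficiency follows as in Theorem 2.3.

For necessity, fix $\alpha\in(0,1)$ and take the function $\varphi$ constructed in that proof. Put $\alpha_n=\alpha+\varphi(\log n)$ if $n\equiv1\pmod N$, and $\alpha_n=\alpha$ otherwise. Then $|\alpha_{n+1}-\alpha_n|\le\varphi(\log n)\le\varepsilon_n$. Theorem 2.2 applies with $\tilde\varphi$ from (18), $v=(c,\dots,c)$ and $v'=(-1,0,\dots,0)$. □

**Remark 2.1** The criteria above are exact for the stated classes of tolerances and for the sequences of Corollary 2.1. For an arbitrary individual parameter sequence, we have proved only that (9) is sufficient.
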